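# An optimal lower bound for the F-madogram of planar max-mixture processes with finite range

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider isotropic max-mixture processes in the plane whose F-madogram equals the independence level $1/6$ beyond a finite range. We prove that a sharp approach to this level forces roughness at short distances. For $0<\alpha<1$, a gap of order $t^{\alpha+1/2}$ at distance $t$ below the range forces growth of order at least $t^\alpha$ at the origin, in the sense of an upper limit. We find the optimal constant and attain it for every mixing coefficient. The truncated extremal Gaussian model of Ahmed, Maume-Deschamps, Ribereau and Vial, with linear overlap, radius $r$ and correlation $e^{-h/\theta}$, lies at the critical exponent. No planar max-stable process has its extremal coefficients when $\theta/r>0.7355\ldots$, and we construct one when $2/3\le\theta/r\le0.7355\ldots$. The simulation design and the selected rainfall model of those authors lie above this threshold.

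**Keywords.** Madogram, max-mixture, max-stable process, finite range, realizability.

## 1. Introduction

Extremes of rainfall and of other environmental variables are often asymptotically dependent only up to some distance. The max-mixture processes of Wadsworth and Tawn [20] describe this situation when their max-stable part has finite range. Ahmed, Maume-Deschamps, Ribereau and Vial [1] compute the F-madogram of these processes, interpret its sills, and fit it by least squares. They prove consistency when the data follow the model and the madogram identifies the parameters. In each of their max-mixtures, the max-stable part is a truncated extremal Gaussian (TEG) model with tail dependence function
$$\chi_{r,\theta}(h)=\Big(1-\frac h{2r}\Big)_+\Big(1-\sqrt{\tfrac12(1-e^{-h/\theta})}\Big).\tag{1.1}$$

The first factor only approximates the overlap of two discs [5], so Schlather's construction [16] does not produce (1.1). However, the madogram depends on the max-stable part only through its tail dependence function. Any max-stable process with the function (1.1) would therefore make the least squares model correct. We ask how large $\theta/r$ can be for such a process to exist in the plane.

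A tail dependence function $\chi$ is positive definite, and $1-\chi$ satisfies the triangle inequality [17]. The general realization problem is studied in [9], and its analogue for madograms in [8]. In [19], the functions generated by radially decreasing storms are identified with a class of Gneiting [11], and sharp parameter ranges are given for several families. To our knowledge, none of these results locates the boundary for (1.1). The triangle function is not positive definite in the plane [13]. Roughly speaking, planar isotropic correlations are half a derivative smoother away from the origin than at the origin (compare [12]). The function (1.1) has a square-root cusp at $0$ and a corner at $2r$, so it is a borderline case.

The same exponent $1/2$ occurs in Steinerberger's problem on antipodal and neighbouring pairs [18], whose optimal order was determined in [4, 15]. Our contribution is the exact constant for max-stable and max-mixture processes, together with a storm that attains it. For (1.1), this constant is $1+\sqrt2$ times the one given by positivity of the Fourier transform at high frequencies. It yields the exact largest value of $\theta/r$.

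Section 2 contains definitions and two constructions. Section 3 proves the optimal bound for max-stable processes, and Section 4 transfers it to the F-madogram of max-mixtures. Section 5 treats the TEG model. Section 6 examines the parameter values of [1], and Section 7 concludes.

## 2. Main tools

All processes are indexed by $\mathbb R^2$ and have the unit Fréchet distribution function $F$. We write $|K|$ for the Lebesgue measure of a set $K$.

### 2.1. Dependence measures

The F-madogram [2] of a process $Z$ is $\nu^F=\frac12\mathbb E|F(Z(s))-F(Z(s'))|$. For a max-stable process with extremal coefficient $\Theta$, the tail dependence coefficient is $\chi=2-\Theta$, and
$$\nu^F=\frac12-\frac1{3-\chi}.\tag{2.1}$$
We call $\chi:[0,\infty)\to[0,1]$ **admissible** if some max-stable process on $\mathbb R^2$ has tail dependence coefficient $\chi(|s-s'|)$ for all $s,s'$. No further stationarity is required.

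### 2.2. Max-stable model

If $\chi$ is admissible and continuous at $0$, then the process $X$ is continuous in probability, by (2.1). It therefore has a jointly measurable spectral representation ([6]; see [19, §§2 and 4.1]). That is, there are functions $W_s\ge0$ on a $\sigma$-finite measure space $(\mathcal E,\Pi)$ such that
$$-\log\mathbb P\big(X(s_i)\le x_i\text{ for all }i\big)=\int\max_i\frac{W_{s_i}}{x_i}\,d\Pi,\qquad \chi(|s-s'|)=\int W_s\wedge W_{s'}\,d\Pi.\tag{2.2}$$
Since $\|W_s-W_{s'}\|_1=2(1-\chi(|s-s'|))$, the function $\chi$ is then continuous everywhere.

A **storm function** is a positive mixture, finite at $t=0$, of functions
$$t\mapsto\int_{\mathbb R^2}f(x)\wedge f(x-(t,0))\,dx,$$
with $f\ge0$ radial. This class is stable under rescaling of $t$. A storm function equal to $1$ at $0$ is admissible: the spectral functions $f(s-x)$ define a stationary isotropic mixed moving maximum process [16].

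The storms that we need are strongest at their edge.

**Lemma 2.1.** *Let $g:(0,1]\to[0,\infty)$ be nonincreasing and integrable. Put $f(x)=g(1-|x|^2)$ for $|x|<1$ and $f=0$ elsewhere. The storm function $H_g(t)=\int f(x)\wedge f(x-(2t,0))\,dx$ vanishes for $t\ge1$. On $[0,1]$ it equals $\int_t^1D_g$, where*
$$D_g(t)=4\int_{-\arccos t}^{\arccos t}g\big(4t(\cos\phi-t)\big)\cos\phi\,d\phi-2\int_{y^2<1-t^2}g(1-t^2-y^2)\,dy.\tag{2.3}$$

*Proof.* On the intersection of the two discs, the minimum is given by the storm with the nearer centre. Write $m=\sqrt{1-y^2}$. By symmetry,
$$H_g(t)=2\int_{m>t}\int_{2t-m}^tf(s,y)\,ds\,dy=2\int_{m>t}\int_t^m\big[2f(2s-m,y)-f(s,y)\big]\,ds\,dy.$$
Exchange the integrals and put $y=\sin\phi$ in the first term. ∎

The next lemma is a special case of the criteria in [11, 19].

**Lemma 2.2.** *Let $D\in C^2((0,1])$ be integrable, with $D(1)=0$, $D'(1)\le0$ and $D''\ge0$. Then $t\mapsto\int_{t\wedge1}^1D$ is a storm function.*

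*Proof.* By Taylor's formula at $1$, $D(v)$ is a positive mixture of the functions $(s-v)_+$, $0<s\le1$. Moreover,
$$(s-v)_+=\frac{(s^2-v^2)_+}{2s}+\int_0^s\frac{(\sigma^2-v^2)_+}{2\sigma^2}\,d\sigma.$$
Finally, $\frac\pi4\int_t^\infty(\sigma^2-v^2)_+\,dv$ is the common volume of two balls of diameter $\sigma$ in $\mathbb R^3$ whose centres are at distance $t$. Slicing by planes parallel to the line of centres expresses it as a mixture of overlaps of discs. ∎

### 2.3. Max-mixture model

Let $X$ and $X'$ be independent max-stable processes with radial tail dependence functions $\chi_X$ and $\chi_{X'}$. Define the inverse max-stable process $Y$ by $F(Y)=1-F(X')$. Its coefficient of tail dependence is $\eta=1/(2-\chi_{X'})$. For $a\in[0,1]$, we call $Z=\max\{aX,(1-a)Y\}$ a **planar max-mixture**. As in the proof of [1, Proposition 3.1],
$$\nu^F=\tfrac12-\Psi_a(\chi_X,\chi_{X'}),\qquad \Psi_a(x,y)=\int_0^1u^{a(2-x)}\big[2u^{1-a}-1+(1-u^{1-a})^{2-y}\big]\,du.\tag{2.4}$$
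The integrand is the distribution function of $F(Z(s))\vee F(Z(s'))$.

## 3. Lower bound for max-stable spatial processes

For $0<\alpha<1$, put
$$S_\alpha=\int_{-\pi/2}^{\pi/2}\cos^\alpha\phi\,d\phi,\qquad C_\alpha=\frac{S_\alpha\,\Gamma(\alpha+3/2)}{\sqrt{2\pi}\,(1-2^{-\alpha})\,\Gamma(\alpha+1)}.$$
In particular, $C_{1/2}=8(2+\sqrt2)\sqrt\pi/\Gamma(1/4)^2=3.6829\ldots$

**Theorem 3.1.** *Let $0<\alpha<1$, and let $\chi$ be admissible and vanish on $[R,\infty)$. Define*
$$A=\limsup_{t\downarrow0}\frac{1-\chi(Rt)}{t^\alpha},\qquad B=\liminf_{t\downarrow0}\frac{\chi(R(1-t))}{t^{\alpha+1/2}}.$$
*Then $A\ge C_\alpha B$. Equality holds, with both quantities positive finite limits, for the moving maximum process whose storm is proportional to $(R^2/4-|x|^2)^{\alpha-1}$ on $\{|x|<R/2\}$.*

The level sets of the spectral functions have diameter at most $R$, up to null sets. We will bound the measure of their nearly diametral pairs by a fractional perimeter.

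### 3.1. Two preliminary inequalities

Put $m(w)=\sqrt{1-w^2}$, and fix $b\in C_c^\infty(-1,1)$ with $0\le b\le m^{-3/2}$. The first lemma passes from an oscillatory kernel to a positive one by the Phragmén–Lindelöf principle, a device familiar from heat kernel estimates [3].

**Lemma 3.2.** *There is a bounded function $N$, depending only on $b$ and satisfying $\limsup_{\lambda\to\infty}N(\lambda)\le\sqrt{2\pi}$, with the following property. Let $U$ be an interval of length $1$, and let $z_\pm:U\to\mathbb R$ be bounded and measurable. Assume that*
$$G(u,v):=m(u-v)-z_+(u)+z_-(v)\ge0\quad\text{on }U^2.$$
*Then, for all $\lambda>0$ and $f,g\in L^2(U)$,*
$$\Big|\iint_{U^2}b(u-v)e^{-\lambda G(u,v)}f(u)g(v)\,du\,dv\Big|\le N(\lambda)\lambda^{-1/2}\|f\|_2\|g\|_2.$$

*Proof.* Set
$$N_0(\tau)=|\tau|^{1/2}\sup_{y\in\mathbb R}\Big|\int b(w)e^{-i\tau(m(w)+yw)}\,dw\Big|.$$
The phase has a single critical point $w_y=y/\sqrt{1+y^2}$, and $m''=-m^{-3}$. By stationary phase [14, §7.7], the integral has modulus
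$$\sqrt{2\pi/|\tau|}\;b(w_y)m(w_y)^{3/2}+O(|\tau|^{-1}),$$
uniformly for $y$ in a compact set. For $|y|\ge1+\sup_{\operatorname{supp}b}|m'|$, one integration by parts gives $O(|\tau|^{-1})$ uniformly. Thus $N_0$ is bounded and $\limsup_{|\tau|\to\infty}N_0(\tau)\le\sqrt{2\pi}$.

Normalize $\|f\|_2=\|g\|_2=1$ and consider
$$\Phi(\zeta)=\zeta^{1/2}\iint_{U^2}b(u-v)e^{-\zeta G(u,v)}f(u)g(v)\,du\,dv.$$
This function is holomorphic for $\operatorname{Re}\zeta>0$ and continuous up to the boundary. It is $O(|\zeta|^{1/2})$ because $G\ge0$. For $\zeta=i\tau$, the factors involving $z_\pm$ have modulus one, and the remaining kernel is a convolution kernel. Plancherel's theorem gives $|\Phi(i\tau)|\le N_0(\tau)$.

By the Phragmén–Lindelöf principle, $\Phi$ is bounded. It is therefore the Poisson integral of its boundary values, and
$$|\Phi(\lambda)|\le N(\lambda):=\int_{\mathbb R}\frac{N_0(\lambda\tau)}{\pi(1+\tau^2)}\,d\tau.$$
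The reverse Fatou lemma gives the bound on $\limsup N$. ∎

For a bounded measurable set $E\subset\mathbb R$ and $0<\gamma<1$, define
$$\operatorname{Per}_\gamma(E)=\int_0^\infty|E\setminus(E+h)|\,h^{-1-\gamma}\,dh.$$
Inequality (3.1) below is a fractional Hardy inequality of a known type (compare [10]). Inequality (3.2) treats both ends of an interval at once without losing a factor $2$.

**Lemma 3.3.** *For measurable $E\subset[0,T]$, put $L_-(\lambda)=\int_Ee^{-\lambda s}ds$ and $L_+(\lambda)=\int_Ee^{-\lambda(T-s)}ds$. Then*
$$\max\Big\{\int_Es^{-\gamma}ds,\ \int_E(T-s)^{-\gamma}ds\Big\}\le\gamma\operatorname{Per}_\gamma(E).\tag{3.1}$$
*Given $\alpha\in(0,1)$ and $\delta>0$, there is $M$ such that, for all $T>0$, all such $E$ and all $\gamma\in[\alpha/2,\alpha]$,*
$$\int_{M/T}^\infty\lambda^\gamma\,\frac{L_+^2+L_-^2}{2}\,d\lambda\le\big[(1-2^{-\gamma})\Gamma(1+\gamma)+\delta\big]\operatorname{Per}_\gamma(E).\tag{3.2}$$

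*Proof.* By scaling, take $T=1$. Integrating the inclusion $E\cap[0,h)\subset E\setminus(E+h)$ gives the first bound in (3.1), and reflection gives the second. In particular, $|E|\le\operatorname{Per}_\gamma(E)$.

Let $0<h\le1$. For $x\in[0,h)$, consider the chain $(x+h\mathbb Z)\cap[0,1]$. Each maximal run of consecutive points of the chain lying in $E$ starts with a point of $E\setminus(E+h)$. The number of runs is at least
$$\mathbf 1\{\text{first point in }E\}+\mathbf 1\{\text{last point in }E\}-\mathbf 1\{\text{whole chain in }E\}.$$
Each chain has at least $1/(2h)$ points, so the last event holds for a set of $x$ of measure at most $2h|E|$. Put $e(s)=\mathbf 1_E(s)+\mathbf 1_E(1-s)$. Integration over $x$ gives
$$\int_0^he(s)\,ds\le|E\setminus(E+h)|+2h|E|.$$
Now integrate against $\gamma h^{-1-\gamma}dh$ over $(0,\varepsilon)$, with $\varepsilon<1$. For $s\le\varepsilon^2$ we have $s^{-\gamma}-\varepsilon^{-\gamma}\ge(1-\varepsilon^\gamma)s^{-\gamma}$. Hence
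$$\int_0^{\varepsilon^2}e(s)s^{-\gamma}ds\le\frac{1+2\varepsilon^{1-\gamma}/(1-\gamma)}{1-\varepsilon^\gamma}\;\gamma\operatorname{Per}_\gamma(E).\tag{3.3}$$

Ordering the two variables in $L_-^2$ gives
$$\tfrac12L_-^2\le\int_Ee^{-\lambda s}\int_0^se^{-\lambda t}\,dt\,ds=\lambda^{-1}\int_E(e^{-\lambda s}-e^{-2\lambda s})\,ds,$$
and likewise for $L_+$. The left side of (3.2) is thus at most
$$\int_0^1e(s)s^{-\gamma}\,\Xi(Ms)\,ds,\qquad \Xi(y)=\int_y^\infty x^{\gamma-1}(e^{-x}-e^{-2x})\,dx.$$
For $s\le\varepsilon^2$, use (3.3) and $\Xi\le\Xi(0)=(1-2^{-\gamma})\Gamma(\gamma)$. By (3.1), the rest of the integral is at most $2\gamma\,\Xi(M\varepsilon^2)\operatorname{Per}_\gamma(E)$. Choose $\varepsilon$ small and then $M$ large. Both choices are uniform in $\gamma\in[\alpha/2,\alpha]$. ∎

### 3.2. Sets of bounded diameter

For a bounded measurable set $K\subset\mathbb R^2$, define
$$\operatorname{Per}_\gamma(K)=\int_0^\infty|K\setminus(K+(0,h))|\,h^{-1-\gamma}\,dh,$$
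$$J_K(\lambda)=\int_{-1}^1b(w)\int_0^\infty e^{-\lambda\varepsilon}\,\big|K\cap\big(K+(w,m(w)-\varepsilon)\big)\big|\,d\varepsilon\,dw.$$
If $K_u$ denotes the vertical section at $u$, then $\operatorname{Per}_\gamma(K)=\int\operatorname{Per}_\gamma(K_u)\,du$.

**Proposition 3.4.** *Given $b$, $\alpha\in(0,1)$ and $\delta>0$, there is $\lambda_0>0$ such that*
$$\int_{\lambda_0}^\infty\lambda^{\gamma+1/2}J_K(\lambda)\,d\lambda\le\big[\sqrt{2\pi}\,(1-2^{-\gamma})\Gamma(1+\gamma)+\delta\big]\operatorname{Per}_\gamma(K)\tag{3.4}$$
*for all $\gamma\in[\alpha/2,\alpha]$ and all measurable $K$ of diameter at most $1$. For such $K$, we also have $J_K(\lambda)\le N(\lambda)\lambda^{-5/2}$.*

*Proof.* Every set of diameter at most $1$ lies in a convex body of constant width $1$ [7, Chapter 7]. Write such a body containing $K$ as
$$\{(u,z):u\in U,\ z_-(u)\le z\le z_+(u)\},\qquad |U|=1.$$
Its diameter is $1$, so the function $G$ of Lemma 3.2 is nonnegative.

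The thickness $T=z_+-z_-$ is concave. The highest and lowest points of the body differ in height by $1$, so they lie on one vertical line, and $T$ attains the value $1$. By concavity, $|\{u\in U:T(u)<y\}|\le y$ for all $y>0$.

Put $L_\pm(u,\lambda)=\int_{K_u}e^{-\lambda|z-z_\pm(u)|}dz$, so that $L_\pm\le1/\lambda$. For $(u,z),(v,z')\in K$,
$$m(u-v)-(z-z')=G(u,v)+(z_+(u)-z)+(z'-z_-(v)).$$
Therefore
$$J_K(\lambda)=\iint_{U^2}b(u-v)e^{-\lambda G(u,v)}L_+(u,\lambda)L_-(v,\lambda)\,du\,dv,$$
and Lemma 3.2 gives the last assertion.

For (3.4), apply Lemma 3.2 only where $T(u)$ and $T(v)$ are both at least $M/\lambda$. Elsewhere, bound the kernel by $\|b\|_\infty$. This gives
$$J_K(\lambda)\le\frac{N(\lambda)}{\sqrt\lambda}\int_{T(u)\ge M/\lambda}\frac{L_+^2+L_-^2}{2}\,du+\frac{M\|b\|_\infty}{\lambda^2}\int_U(L_++L_-)\,du.$$
Multiply by $\lambda^{\gamma+1/2}$ and integrate over $\lambda\ge\lambda_0$. Applying (3.2) to each section, with some $\delta'>0$ in place of $\delta$, bounds the first term by
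$$\sup_{\lambda\ge\lambda_0}N(\lambda)\,\big[(1-2^{-\gamma})\Gamma(1+\gamma)+\delta'\big]\operatorname{Per}_\gamma(K).$$
By (3.1), $\int_0^\infty\lambda^{\gamma-1}L_\pm\,d\lambda\le\Gamma(1+\gamma)\operatorname{Per}_\gamma(K_u)$. The second term is thus at most
$$2M\|b\|_\infty\lambda_0^{-1/2}\,\Gamma(1+\gamma)\operatorname{Per}_\gamma(K).$$
Choose $\delta'$ small, which fixes $M$, and then choose $\lambda_0$ large. ∎

### 3.3. Proof of Theorem 3.1

*The lower bound.* We may assume that $R=1$ and $A<\infty$, so that (2.2) applies. Fix $n>1$. For $(\omega,\xi)\in\mathcal E\times(0,\infty)$, put
$$K=K(\omega,\xi)=\{s\in[0,n]^2:W_s(\omega)>\xi\},\qquad d\mu=n^{-2}\,d\Pi\,d\xi.$$
By (2.2) and Fubini's theorem,
$$\int|K\cap(K+x)|\,d\mu=\chi(|x|)\Big(1-\frac{|x_1|}n\Big)_+\Big(1-\frac{|x_2|}n\Big)_+.\tag{3.5}$$
Integrating over $|x|>1$ shows that, for $\mu$-almost every $K$, almost every pair of points of $K$ is at distance at most $1$. The density points of $K$ then form a set of diameter at most $1$. This set differs from $K$ by a null set, so Proposition 3.4 applies to $K$.

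By (3.5),
$$\int|K\setminus(K+(0,h))|\,d\mu\le\min\{1,\ 1-\chi(h)+h/n\}.$$
Since $h/n=o(h^\alpha)$, it follows that
$$\limsup_{\gamma\uparrow\alpha}\,(\alpha-\gamma)\int\operatorname{Per}_\gamma(K)\,d\mu\le A.\tag{3.6}$$

Next, $1-|(w,m(w)-\varepsilon)|\sim m(w)\varepsilon$ as $\varepsilon\downarrow0$. Insert (3.5) into the definition of $J_K$, substitute $\varepsilon=y/\lambda$, and use Fatou's lemma. For every $\beta>0$,
$$\liminf_{\lambda\to\infty}\lambda^{\beta+1}\int J_K(\lambda)\,d\mu\ge\Big(1-\frac1n\Big)^2\,\Gamma(\beta+1)\Big(\int b\,m^\beta\Big)\liminf_{t\downarrow0}\frac{\chi(1-t)}{t^\beta}.\tag{3.7}$$

Integrate (3.4) with respect to $\mu$, multiply by $\alpha-\gamma$, and let $\gamma\uparrow\alpha$. For each $\lambda_1>0$, we have $(\alpha-\gamma)\int_{\lambda_1}^\infty\lambda^{\gamma-\alpha-1}d\lambda\to1$. Hence (3.6) and (3.7), with $\beta=\alpha+1/2$, give
$$\Big(1-\frac1n\Big)^2\,\Gamma(\alpha+\tfrac32)\,B\int b\,m^{\alpha+1/2}\le\big[\sqrt{2\pi}\,(1-2^{-\alpha})\Gamma(1+\alpha)+\delta\big]A.$$
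Let $\delta\to0$, $n\to\infty$ and $b\uparrow m^{-3/2}$. Since $\int_{-1}^1m^{\alpha-1}=S_\alpha$, we obtain $A\ge C_\alpha B$.

*The equality case.* Take $g(q)=q^{\alpha-1}$ in Lemma 2.1, and put $d_\alpha=\sqrt\pi\,\Gamma(\alpha)/\Gamma(\alpha+1/2)$. Then
$$D_g(t)=4^\alpha t^{\alpha-1}I(t)-2d_\alpha(1-t^2)^{\alpha-1/2},\qquad I(t)=\int_{-\arccos t}^{\arccos t}(\cos\phi-t)^{\alpha-1}\cos\phi\,d\phi.$$
The substitution $\cos\phi=x=t+(1-t)y$ gives
$$I(t)=2(1-t)^{\alpha-1/2}\int_0^1y^{\alpha-1}(1-y)^{-1/2}\frac x{\sqrt{1+x}}\,dy.$$
Thus $I(t)\to S_\alpha$ as $t\downarrow0$, and $I(t)\sim\sqrt2\,d_\alpha(1-t)^{\alpha-1/2}$ as $t\uparrow1$. Integrating $D_g$, we find that, as $t\downarrow0$,
$$H_g(0)-H_g(t)\sim\frac{4^\alpha S_\alpha}\alpha\,t^\alpha,\qquad H_g(1-t)\sim\frac{4^\alpha\sqrt2\,(1-2^{-\alpha})d_\alpha}{\alpha+1/2}\,t^{\alpha+1/2}.$$
The ratio of the two coefficients is $C_\alpha$. The process in the statement has $\chi(Rt)=H_g(t)/H_g(0)$. ∎

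### 3.4. Locally bounded processes

The extremal storm is unbounded. No locally bounded process has a sill this sharp.

**Proposition 3.5.** *Let $\chi$ be the radial tail dependence function of a planar max-stable process with locally bounded paths. If $\chi$ is continuous and vanishes on $[R,\infty)$, then $\liminf_{t\downarrow0}t^{-3/2}\chi(R(1-t))<\infty$.*

*Proof.* Keep the notation of Section 3.3. Sampling independent uniform points of $[0,n]^2$ and using Fubini's theorem, we find a sequence $(s_i)$ such that $\sup_iW_{s_i}=\operatorname{ess\,sup}_{[0,n]^2}W$ almost everywhere on $\mathcal E$. Since $\sup_iX(s_i)<\infty$ almost surely, (2.2) gives
$$\mu\{|K|>0\}=n^{-2}\int\sup_iW_{s_i}\,d\Pi<\infty.$$
By Proposition 3.4, $\int J_K(\lambda)\,d\mu=O(\lambda^{-5/2})$. Apply (3.7) with $\beta=3/2$ and $b\not\equiv0$. ∎

## 4. F-madogram bound for max-mixture spatial processes

An asymptotically independent component does not relax the bound.

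**Theorem 4.1.** *Let $0<\alpha<1$, and let $Z$ be a planar max-mixture with $\nu^F=1/6$ on $[R,\infty)$. Then*
$$\limsup_{t\downarrow0}\frac{\nu^F(Rt)}{t^\alpha}\ \ge\ \frac94\,C_\alpha\,\liminf_{t\downarrow0}\frac{1/6-\nu^F(R(1-t))}{t^{\alpha+1/2}}.\tag{4.1}$$
*For every $a\in[0,1]$, some stationary isotropic max-mixture with mixing coefficient $a$ gives equality, with both sides positive and finite.*

*Proof.* For $a\in\{0,1\}$, we have $\Psi_a(x,y)=1/(3-ax-(1-a)y)$, and both assertions follow from Theorem 3.1.

Let $0<a<1$. The function $\Psi_a$ is $C^1$ on $[0,1]^2$ and strictly increasing in each variable. It satisfies
$$\Psi_a(0,0)=\tfrac13,\qquad\Psi_a(1,1)=\tfrac12,\qquad\partial_x\Psi_a(0,0)=\tfrac a9,\qquad\partial_x\Psi_a(1,1)=\tfrac a4.$$
Put $s=1/(1-a)$ and $u=v^s$. Differentiating the beta integral gives
$$\partial_y\Psi_a(1,1)=-s\int_0^1v^{2s-2}(1-v)\log(1-v)\,dv=\frac12\sum_{k\ge1}\frac1{(k+1)(k+2s)},$$
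$$\partial_y\Psi_a(0,0)=-s\int_0^1v^{3s-3}(1-v)^2\log(1-v)\,dv=\frac2{3(3s-1)}\sum_{k\ge1}\frac1{(k+2)(k+3s)}.$$
After multiplication by $s$, the first expression increases with $s$ and the second decreases. Their values at $s=1$ are $1/4$ and $1/9$. Hence
$$\partial_y\Psi_a(1,1)\ge\frac{1-a}4,\qquad\partial_y\Psi_a(0,0)\le\frac{1-a}9.$$

The function $\chi=a\chi_X+(1-a)\chi_{X'}$ is admissible, since it belongs to $\max\{aX,(1-a)X'\}$. By strict monotonicity of $\Psi_a$, it vanishes on $[R,\infty)$. We may assume that the left side of (4.1) is finite. Then $\chi_X$ and $\chi_{X'}$ are continuous at $0$, hence everywhere. The derivative bounds give
$$\nu^F(h)\ge(1-o(1))\frac{1-\chi(h)}4\quad(h\downarrow0),\qquad \frac16-\nu^F(h)\le(1+o(1))\frac{\chi(h)}9\quad(h\uparrow R).$$
Theorem 3.1 now yields (4.1).

For equality, let $X$ be the extremal process of Theorem 3.1. Let $X'$ have a constant storm on a disc of diameter $R/2$. Then $1-\chi_{X'}(h)=O(h)$ near $0$, and $\chi_{X'}=0$ near $R$. Thus $\nu^F\sim a(1-\chi_X)/4$ near $0$, and $1/6-\nu^F\sim a\chi_X/9$ near $R$. ∎

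## 5. Existence of the TEG model

### 5.1. The largest admissible ratio

Put $\kappa=2r/\theta$ and $t=h/(2r)$. The function (1.1) becomes
$$\chi_\kappa(t)=(1-t)_+(1-k(t)),\qquad k(t)=\sqrt{(1-e^{-\kappa t})/2}.$$
For $\alpha=1/2$, the quantities in Theorem 3.1 are $A=\sqrt{\kappa/2}$ and $B=1-k(1)$. Their ratio increases from $0$ to $\infty$ with $\kappa$. Let $\kappa_*=2.719\ldots$ be the unique solution of
$$\frac{\sqrt\kappa}{\sqrt2-\sqrt{1-e^{-\kappa}}}=C_{1/2},$$
and put $\tau_*=2/\kappa_*=0.7355\ldots$

**Theorem 5.1.** *If $\theta/r>\tau_*$, then $\chi_{r,\theta}$ is not admissible. If $2/3\le\theta/r\le\tau_*$, then it is the tail dependence function of a stationary isotropic max-stable process on $\mathbb R^2$.*

*Proof.* The first assertion follows from Theorem 3.1. For the second, let $\kappa_*\le\kappa\le3$. We subtract from $\chi_\kappa$ the storm function of a modified extremal storm, and apply Lemma 2.2 to the remainder.

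*Step 1: the storm.* Let $P$ be the Legendre function of degree $1/2$. Its hypergeometric series and the Mehler–Dirichlet formula [21, §§14.3 and 14.12] read
$$P(t)={}_2F_1\Big(-\frac12,\frac32;1;\frac{1-t}2\Big)=\frac1{\pi\sqrt2}\int_{-\arccos t}^{\arccos t}\frac{\cos\phi}{\sqrt{\cos\phi-t}}\,d\phi.$$
Put $p=P(0)=S_{1/2}/(\pi\sqrt2)=0.5393\ldots$, so that $(\sqrt2-1)C_{1/2}=2\sqrt2\,p$. All nonconstant coefficients of the series are negative, and Legendre's equation gives $P''(0)=-3p/4$. Hence, on $[0,1]$,
$$0<P\le P(1)=1,\qquad P'\ge P'(1)=\frac38,\qquad-\frac{3p}4\le P''\le P''(1)=-\frac{15}{128}.\tag{5.1}$$

Put $c=B/(\sqrt2-1)$ and
$$g(q)=\frac c{2\pi}\Big(q^{-1/2}-\frac{q^{1/2}}{40}\Big).$$
This function is positive and decreasing on $(0,1]$. Formula (2.3) gives $D_g=c(D_0-D_1/40)$, where
$$D_0(t)=\sqrt{2/t}\,P(t)-1,\qquad D_1(t)=2\sqrt{2t}\int_t^1P-\frac{1-t^2}2.$$
We check the hypotheses of Lemma 2.2 for the integrable function $D=-\chi_\kappa'-D_g$, taking left derivatives at $1$.

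*Step 2: the endpoint.* We have $D(1)=B-c(\sqrt2-1)=0$, and
$$D'(1)=-2k'(1)+c\Big(\frac{\sqrt2}8-\frac{2\sqrt2-1}{40}\Big).$$
Since $\kappa>2.7$, we have $c<0.77$, and the second term is less than $0.102$. Since $1<\kappa\le3$,
$$2k'(1)=\frac{\kappa e^{-\kappa}}{2k(1)}\ge\frac{3e^{-3}}{\sqrt2}>0.105.$$
Thus $D'(1)<0$.

*Step 3: convexity.* Put $x=\kappa t\in(0,3]$ and $y=e^{-x}$. Differentiation gives
$$t^{5/2}(-\chi_\kappa')''=t^{5/2}\big[-3k''+(1-t)k'''\big]=\frac{3A}8\big[2t\,k_2+(1-t)k_3\big],$$
where
$$k_2=y(2-y)\Big(\frac x{1-y}\Big)^{3/2},\qquad k_3=y\Big(1+\frac{(1-y)^2}3\Big)\Big(\frac x{1-y}\Big)^{5/2}.$$
The inequality $\sinh u\le ue^{u^2/6}$ for $u\ge0$ gives $x/(1-y)\ge e^{x/2-x^2/24}$. Therefore
$$k_2\ge(2-e^{-x})e^{-x/4-x^2/16},\qquad k_3\ge\Big(1+\frac{(1-y)^2}3\Big)e^{x/4-5x^2/48}.$$
The first lower bound is log-concave and exceeds $0.52$ at $x=0$ and at $x=3$. Hence $k_2\ge0.52$. The second is at least $1$ for $x\le12/5$, and at least $1.27e^{-3/16}>1$ for $12/5\le x\le3$. Hence $k_3\ge1$. The condition $\kappa\ge\kappa_*$ means that $A\ge2\sqrt2\,pc$. It follows that
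$$t^{5/2}(-\chi_\kappa')''\ge\frac{3A}8(1+0.04t)\ge\sqrt2\,c\Big(\frac{3p}4+0.016t\Big).\tag{5.2}$$

By (5.1), $P-tP'=p-\int_0^tsP''(s)\,ds\le p+3pt^2/8$. Thus
$$\begin{aligned}\frac{t^{5/2}D_0''}{\sqrt2}&=\frac34(P-tP')-\frac{tP'}4+t^2P''\\&\le\frac{3p}4-\frac{3t}{32}+\Big(\frac{9p}{32}-\frac{15}{128}\Big)t^2\le\frac{3p}4-0.059t.\end{aligned}\tag{5.3}$$
Also $2P'+tP''>0$, so $t^2P'$ is increasing and at most $3/8$. Consequently,
$$t^{5/2}D_1''=t^{5/2}-2\sqrt2\,t\Big(\frac14\int_t^1P+tP+t^2P'\Big)\ge-\frac{11\sqrt2}4\,t.\tag{5.4}$$
Combining (5.2)–(5.4), we obtain
$$t^{5/2}D''\ge\sqrt2\,ct\Big(0.016+0.059-\frac{11}{160}\Big)>0.$$
By Lemma 2.2, $\chi_\kappa-H_g$ is a storm function. Hence so is $\chi_\kappa$, and $\chi_\kappa(0)=1$. ∎

**Remark 5.1.** Some lower restriction on $\theta/r$ is necessary. As $\kappa\to\infty$, $\chi_\kappa(|x|)$ converges in $L^1(\mathbb R^2)$ to a positive multiple of $(1-|x|)_+$, whose Fourier transform takes negative values [13]. Thus $\chi_\kappa$ is not admissible for large $\kappa$.

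**Remark 5.2.** For comparison, the endpoint expansion of the Hankel transform is
$$\omega^{5/2}\int_0^1\chi_\kappa(t)J_0(\omega t)\,t\,dt=\frac{\Gamma(5/4)}{\sqrt2\,\Gamma(3/4)}A-\sqrt{\frac2\pi}\,B\cos\Big(\omega-\frac\pi4\Big)+o(1),$$
where $J_0$ is the Bessel function. The transform is therefore positive at high frequencies as soon as $A>(\sqrt2-1)C_{1/2}B$, that is, for $\theta/r$ up to about $2.1$.

### 5.2. Sample paths and pairwise laws

The composite likelihood in [1] uses the full bivariate exponent function
$$V_h(x_1,x_2)=(1-\ell(h))\Big(\frac1{x_1}+\frac1{x_2}\Big)+\ell(h)\sqrt{2\pi}\;\mathbb E\max\Big\{\frac{\epsilon_1^+}{x_1},\frac{\epsilon_2^+}{x_2}\Big\}.\tag{5.5}$$
Here $\ell(h)=(1-h/2r)_+$, and $\epsilon_1,\epsilon_2$ are jointly standard normal with correlation $e^{-h/\theta}$. The existence statement of Theorem 5.1 cannot be strengthened to these laws, nor to locally bounded paths.

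**Proposition 5.2.** *Let $r,\theta>0$. No planar max-stable process with locally bounded paths has tail dependence function $\chi_{r,\theta}$. No planar max-stable process has the exponent functions (5.5) at all lags.*

*Proof.* The first assertion follows from Proposition 3.5. For the second, we use the classical differentiability argument for isotropic correlations (see [12]).

Suppose that such a process exists. The integral $\int\sqrt{W_sW_{s'}}\,d\Pi$ is a positive definite kernel. Its integrand is homogeneous of degree one, so it is determined by the bivariate spectral measure. At lag $h$ it therefore equals
$$\varrho(h)=\ell(h)\sqrt{2\pi}\;\mathbb E\sqrt{\epsilon_1^+\epsilon_2^+}.$$
For $x\ne0$, we have $(\sqrt{x^+}-\sqrt{y^+})^2\le|x-y|^{3/2}|x|^{-1/2}$. Hölder's inequality with exponents $3$ and $3/2$ then gives $1-\varrho(h)=O(h^{3/4})$.

By Bochner's theorem, $\varrho(h)=\int J_0(\omega h)\,dQ(\omega)$ for a probability measure $Q$ on $[0,\infty)$. Since $\sup_{x\ge1}J_0(x)<1$, we get $Q([x,\infty))=O(x^{-3/4})$. Hence $\int\omega^{1/2}dQ<\infty$. The function $x^{1/2}J_0'(x)$ is bounded, so $\varrho$ is differentiable on $(0,\infty)$. This contradicts its corner at $2r$. ∎

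## 6. The simulated and fitted models

We apply Theorem 5.1 to the max-stable TEG components reported in Sections 5 and 6 of [1]. LS stands for least squares and CL for composite likelihood.

| Model in [1] | $\theta_X$ | $r_X$ | $\theta_X/r_X$ | Admissible |
|---|---|---|---|---|
| Simulation design | 0.20 | 0.25 | 0.800 | no |
| MM1 (selected), LS | 1285.7 | 1390.0 | 0.925 | no |
| MM1 (selected), CL | 1217.3 | 1364.5 | 0.892 | no |
| MM2, LS | 35.51 | 48.14 | 0.738 | no |
| MM2, CL | 31.16 | 70.15 | 0.444 | not decided here |
| M1, LS | 1270 | 255.64 | 4.968 | no |
| M1, CL | 931 | 307.86 | 3.024 | no |

By (2.4), the madogram determines $\chi_X$ once $a>0$ and $\eta$ are given. In the rows marked "no", therefore, no planar max-mixture with the stated $a>0$ and $\eta$ has the stated F-madogram at all lags. The pure TEG model M1 reaches $1/6$ at distance $2r_X$, so Theorem 4.1 gives more: its two fitted curves are not the F-madogram of any planar max-mixture.

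These conclusions concern exact validity on $\mathbb R^2$. They do not measure the quality of the fit at a given finite set of stations. They leave the consistency theorem of [1] intact, but restrict the true parameter values to which it applies for planar processes. The TEG process with the exact disc overlap exists for all $r$ and $\theta$.

## 7. Conclusions

For planar max-mixtures of finite range, the sharpness of the final sill bounds from below the roughness of the F-madogram at the origin. For $0<\alpha<1$, the optimal constant is $\frac94C_\alpha$, whatever the mixing coefficient. For the linear TEG model with exponential correlation, the largest admissible value of $\theta/r$ is exactly $\tau_*=0.7355\ldots$. We have not determined the admissible ratios below $2/3$, nor the optimal constant in higher dimensions.
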